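\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Why Augmented Gradient Descent Converges\\ for Linear Regression: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scheduled data augmentation turns gradient descent into a stochastic method whose objective changes at every step. For linear regression, Hanin and Sun gave Monro-Robbins type conditions under which this method converges, for arbitrary augmentation schemes. Their proof follows the covariance matrix of the iterates through products of random matrices.

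We give a short proof that uses neither. By the Pythagorean theorem, applied over one window of time, the root mean square error satisfies $u_t=o(1+\max_{r<t}u_r)$, and every such sequence tends to zero. A second choice of window gives the rates. No supermartingale convergence theorem, Gronwall inequality or Chung-type lemma is needed. We also make explicit a stability hypothesis which the original proof uses and the printed statement omits, and we show that in our form it is necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

In training with data augmentation, each gradient step sees a freshly randomized copy of the data, and the strength of the randomization may be scheduled along with the learning rate. Three effects then compete. The averaged gradient pulls the weights toward the current optimum, that optimum drifts, and the randomization injects noise whose size depends on the weights themselves.

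The main theorem of Hanin and Sun \cite[Theorem 3.1]{HS} says that in linear regression the pull wins, provided that its total is infinite while the total drift and the total variance are finite. A companion result \cite[Theorem 3.2]{HS} gives rates. The statements are simple, but the proofs develop a theory of one- and two-sided matrix recursions. This suggests two questions:
\begin{enumerate}
\item How little is needed to prove convergence and rates?
\item Exactly what must be assumed about the noiseless dynamics?
\end{enumerate}
We study them in the setting of \cite{HS}. A dataset $\cD=(X,Y)$ has $N$ inputs in $\R^n$ and $N$ outputs in $\R^p$, stored as columns, and the loss of $W\in\R^{p\times n}$ is $\cL(W;\cD)=\frac1N\|Y-WX\|_F^2$. An augmentation scheme is a sequence of independent random datasets $\cD_t=(X_t,Y_t)$, with $Y_t$, $X_tX_t^\cT$ and $Y_tX_t^\cT$ square integrable. Given a deterministic $W_0$ and deterministic learning rates $\eta_t\ge0$, augmented gradient descent is
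\begin{equation}\label{eq:update}
W_{t+1}=W_t(\Id-A_t)+B_t,\qquad A_t:=\frac{2\eta_t}{N}X_tX_t^\cT,\quad B_t:=\frac{2\eta_t}{N}Y_tX_t^\cT .
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item[1.] We derive the convergence theorem and its rates (Theorems \ref{thm:main} and \ref{thm:rate}) from a single scalar inequality, Proposition \ref{prop:window}. The two proofs differ only in the length of the window to which it is applied. They quote no outside result, and they give convergence in mean square, which is stronger than the convergence in probability stated in \cite{HS}.
\item[2.] We show that the printed theorem needs a stability hypothesis (\S\ref{sec:stable}). Our proof works under a weaker one than the proof in \cite{HS} uses (Theorem \ref{thm:general}), and no weaker condition on the inputs and learning rates suffices (Proposition \ref{prop:nec}).
\end{itemize}
The complete proof of the main theorem is Appendix \ref{app:lemmas} together with \S\ref{app:window} and \S\ref{app:main}.

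\section{Related Work}\label{sec:related}

The original proof \cite{HS} derives separate recursions for the mean and the covariance matrix of $W_t$ and proves a convergence lemma for each. A telescoping argument then controls products of the random matrices $\Id-A_t$. For rates it adds two quantitative lemmas and the matrix concentration theorem of \cite{HNTW}. All of these steps are absent from our proofs of Theorems \ref{thm:main} and \ref{thm:rate}.

We know of no second published proof. The shortest alternative we know is to adapt the Lyapunov method of stochastic approximation \cite{RM,Dvo,RS}; see \cite{KV} for a recent account, \cite{Dup,CDH} for moving optima, and \cite{KWD} for vanishing ridge penalties. One expands the squared error over a single step and estimates the cross term with the drift, reaching a recursion $m_{t+1}\le(1-a_t+b_t)m_t+c_t$. The Robbins-Siegmund theorem, or its deterministic analog, shows that $m_t$ converges. A further argument identifies the limit, and rates come from a separate lemma of Chung \cite{Chung}. Our proof has no cross term with the drift, and the two-sentence Lemma \ref{lem:max} takes the place of all three closing steps. It also applies when no individual step is a contraction.

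The ingredients we use are classical. Solving a linear recursion with its deterministic propagator, so that the noise terms are orthogonal, is standard; see for instance \cite{PJ}. The closest decompositions into initial error, drift and noise that we know are in \cite{KPM}, for drifting least squares, and \cite{Kho}, for affine tracking with constant step size. Comparison with the noiseless dynamics over a window underlies the ODE method \cite{Ljung,Ben} and the analysis in \cite{QMM}, and induction is used to control multiplicative noise in \cite{Cha}. What we add is the observation that one window, over which the contraction is nearly complete while drift and variance are negligible, proves the theorems of \cite{HS} outright.

\section{Time-varying Monro-Robbins from a single window}\label{sec:mr}

On average, step $t$ descends the \emph{proxy loss} $\E[\cL(W;\cD_t)]$. Write
\[
H_t:=\E[X_tX_t^\cT],\qquad W_t^*:=\E[Y_tX_t^\cT]H_t^+,\qquad \Xi_t^*:=W_{t+1}^*-W_t^*,
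\]
where $H_t^+$ is the pseudo-inverse, so that $W_t^*$ is the proxy minimizer of least norm. Let $V_\parallel$ be the column span of $H_t$. As in \cite{HS}, \emph{we assume that $V_\parallel$ does not depend on $t$}; the general case is treated in \S\ref{app:span}. Let $Q$ be the orthogonal projection onto $V_\parallel$, and let $\lambda_t$ be the least eigenvalue of $H_t$ on $V_\parallel$. For a random matrix $Z$ we put
\[
\widetilde Z:=Z-\E[Z],\qquad \|Z\|:=\big(\E\|Z\|_F^2\big)^{1/2}.
\]

\subsection{The convergence theorem}

We take the requirement that the learning rate be eventually small in the form
\begin{equation}\label{eq:step}
\limsup_{t\to\infty}\ \frac{2\eta_t}{N}\|H_t\|_2<2 .
\end{equation}
The hypothesis $\eta_t\to0$ of \cite{HS} implies \eqref{eq:step} whenever $H_t$ is bounded, as it is in every application worked out there. In \S\ref{sec:stable} we show that $\eta_t\to0$ alone is not enough, and we give the exact condition.

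\begin{theorem}[Special case of Theorem \ref{thm:general}]\label{thm:main}
Assume \eqref{eq:step} and
\begin{gather}
\sum_{t}\|\Xi_t^*\|_F<\infty,\label{eq:drift}\\
\sum_{t}\eta_t\lambda_t=\infty,\label{eq:pull}\\
\sum_{t}\eta_t^2\,\E\Big[\|X_tX_t^\cT-H_t\|_F^2+\|Y_tX_t^\cT-\E[Y_tX_t^\cT]\|_F^2\Big]<\infty.\label{eq:var}
\end{gather}
Then, for every $W_0$, the matrices $W_tQ$ converge to $W_\infty^*:=\lim_tW_t^*$ in mean square, and hence in probability.
\end{theorem}

The idea is to look back from time $t$ to an earlier time $s$. The error $u_t:=\|W_tQ-W_t^*\|$ consists of what survives of the error at time $s$, together with the drift and noise received since then. Let $s$ tend to infinity slowly with $t$. By \eqref{eq:pull}, only a vanishing fraction of the old error survives. By \eqref{eq:drift} and \eqref{eq:var}, the drift and variance in the window are bounded by tails of convergent series. As the noise is affine in the weights, this gives
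\[
u_t=o\Big(1+\max_{r<t}u_r\Big).
\]
Such a sequence is bounded, and therefore tends to zero.

\subsection{Convergence rates}

If $\eta_t\lambda_t$ is of order $t^{-\alpha}$, a window slightly longer than $t^\alpha$ already erases the past. The same argument, with this window, gives \cite[Theorem 3.2]{HS}. The assumption $\beta_2>1$ made there is relaxed to $\beta_2>\alpha$.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:step}. Let $0<\alpha<1<\beta_1$ and $\beta_2,\gamma>\alpha$, and suppose that
\[
\eta_t\lambda_t=\Omega(t^{-\alpha}),\quad \|\Xi_t^*\|_F=O(t^{-\beta_1}),\quad
\|\tA_t\|^2=O(t^{-\gamma}),\quad \|\tB_t-\E[W_t]\tA_t\|^2=O(t^{-\beta_2}).
\]
Then $t^\kappa\|W_tQ-W_\infty^*\|_F\to0$ in mean square for every $\kappa<\min\{\beta_1-1,\frac{\beta_2-\alpha}{2}\}$.
\end{theorem}

The third hypothesis is stated in \cite{HS} with the spectral norm, which is equivalent because $n$ is fixed.

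\subsection{Stability of the noiseless dynamics}\label{sec:stable}

With $\eta_t\to0$ in place of \eqref{eq:step}, as printed in \cite{HS}, both theorems fail. Take $N=p=1$, $n=2$ and
\[
\eta_t=\frac1{t+1},\qquad X_t=(\sqrt{t+1},\,0)^\cT,\qquad Y_t=0 .
\]
There is no drift or noise, and $\eta_t\lambda_t=1$, so all the other hypotheses hold. Yet $A_t=2Q$, and so $W_tQ=(-1)^tW_0Q$. What is missing is a condition on the deterministic products
\[
P_{s,t}:=(\Id-\E[A_s])\cdots(\Id-\E[A_{t-1}]),\qquad P_{t,t}:=\Id .
\]

\begin{definition}\label{def:stable}
The schedule $(\eta_t,X_t)_{t\ge0}$ is \emph{stable} if $K:=\sup_{s\le t}\|P_{s,t}\|_2$ is finite and, for each $s$, we have $P_{s,t}Q\to0$ as $t\to\infty$.
\end{definition}

Conditions \eqref{eq:step} and \eqref{eq:pull} imply stability (Lemma \ref{lem:prod}), and this is their only role in Theorem \ref{thm:main}. The proof in \cite{HS} assumes stability when it invokes \cite[Lemma A.2]{HS}. That lemma presupposes $\|A_t\|_2\le2$ almost surely, which forces $K=1$. Its conclusion concerns the subspace on which the products vanish, which the proof identifies with $V_\parallel$. We need no almost sure bound, and what remains cannot be weakened.

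\begin{prop}\label{prop:nec}
Fix learning rates and inputs $X_t$ with $\sum_t\|\tA_t\|^2<\infty$. The schedule is stable if and only if $W_tQ\to W_\infty^*$ in probability for every $W_0$ and all outputs $Y_t$ satisfying \eqref{eq:drift} and \eqref{eq:var}.
\end{prop}

This is proved in Appendix \ref{app:nec} and is not used in any other proof.

\section{Special Case: Additive Gaussian Noise}\label{sec:gauss}

To illustrate the results, let $X_t=X+\sigma_tG_t$ and $Y_t=Y$, where the $G_t$ are independent matrices of i.i.d.\ standard Gaussians. The proxy loss is a ridge regression \cite{Bishop}, whose minimizer tends to $W_{\min}:=YX^\cT(XX^\cT)^+$ as $\sigma_t\to0$.

\begin{corr}\label{cor:gauss}
Let $\eta_t=\Theta(t^{-x})$ and $\sigma_t^2=(t+1)^{-y}$, with $x,y>0$ and $x+y<1$. Then $t^\kappa\|W_t-W_{\min}\|_F\to0$ in mean square for every $\kappa<\min\{y,x/2\}$.
\end{corr}

This is the rate of \cite[Theorem 4.1]{HS}, which also assumes $2x+y>1$ so that the total variance is finite. That assumption is unnecessary here, since only the variance inside the window matters. The proof is in \S\ref{app:gauss}.

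\section{Discussion and Limitations}

Convergence and rates for augmented linear regression come from the same fact: the noiseless dynamics forget the past before much drift or noise can accumulate. Our way of using this fact depends on the update being affine in $W$ with a deterministic mean propagator. It does not apply as written to other losses or to adaptive learning rates, where the Lyapunov method is more flexible. That method can also give almost sure convergence, which neither \cite{HS} nor this paper claims.

\section*{Broader Impact}

This paper simplifies the analysis of an existing algorithm and proposes no new one. We expect its use to be in teaching and in further theory.

\appendix

\section{Analytic lemmas}\label{app:lemmas}

We use three immediate properties of the norm $\|\cdot\|$. First, $\|\widetilde Z\|\le\|Z\|$. Second, $\|ZM\|\le\|Z\|\|M\|_2$ for deterministic $M$. Third, $\|ZZ'\|\le\|Z\|\|Z'\|$ for independent $Z,Z'$, which shows by induction that every $\|W_t\|$ is finite.

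\begin{lemma}\label{lem:max}
If a sequence $z_t\ge0$ satisfies $z_t=o(1+\max_{r<t}z_r)$, then $z_t\to0$.
\end{lemma}
\begin{proof}
For large $t$ we have $z_t\le\frac12(1+\max_{r<t}z_r)\le\max\{1,z_0,\dots,z_{t-1}\}$, so the sequence is bounded. The hypothesis then reads $z_t=o(1)$.
\end{proof}

\begin{lemma}\label{lem:prod}
Under \eqref{eq:step} we have $K<\infty$, and there are $c,C>0$ such that
\[
\|P_{s,t}Q\|_2\le C\exp\Big(-c\sum_{r=s}^{t-1}\eta_r\lambda_r\Big)\qquad\text{for all }s\le t.
\]
In particular, \eqref{eq:step} and \eqref{eq:pull} imply stability.
\end{lemma}
\begin{proof}
For some $\delta>0$ and all large $r$, each eigenvalue $\mu$ of $\E[A_r]$ lies in $[0,2-\delta]$, so that $(1-\mu)^2=1-\mu(2-\mu)\le e^{-\delta\mu}$. The symmetric matrix $\Id-\E[A_r]$ thus has norm at most $1$, and norm at most $e^{-\delta\eta_r\lambda_r/N}$ on its invariant subspace $V_\parallel$. Multiply these bounds. The finitely many early factors cost only a constant.
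\end{proof}

\section{Analysis of augmented gradient descent over a window}\label{app:analysis}

\subsection{The general convergence result}

The following contains Theorem \ref{thm:main}, by Lemma \ref{lem:prod}. It also covers the alternative variance condition allowed in \cite[Theorem B.1]{HS}.

\begin{theorem}\label{thm:general}
Suppose that the schedule is stable, that \eqref{eq:drift} holds, and that either \eqref{eq:var} holds or
\begin{equation}\label{eq:var2}
\sum_t\Big(\|\tA_t\|^2+\|\tB_t-\E[W_t]\tA_t\|^2\Big)<\infty .
\end{equation}
Then $W_tQ\to W_\infty^*$ in mean square.
\end{theorem}

\subsection{The window estimate}\label{app:window}

Recall that $u_t=\|W_tQ-W_t^*\|$. In this subsection, sums and maxima over $r$ run over the window $s\le r<t$.

\begin{prop}\label{prop:window}
Suppose $K<\infty$. Let $U_r$ be either $W_r^*$ or $\E[W_r]$, and let $\zeta_r:=\tB_r-U_r\tA_r$. For all $s<t$,
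\begin{equation}\label{eq:window}
u_t\le\bigg[\|P_{s,t}Q\|_2+K\Big(\sum_r\|\tA_r\|^2\Big)^{1/2}\bigg]\max_r u_r
+K\sum_r\|\Xi_r^*\|_F+K\Big(\sum_r\|\zeta_r\|^2\Big)^{1/2}.
\end{equation}
\end{prop}
\begin{proof}
Since $\|(\Id-Q)X_r\|^2=\operatorname{tr}((\Id-Q)H_r)=0$, we have $QX_r=X_r$ almost surely. Together with $H_r^+H_r=Q$, this gives $\tA_r=Q\tA_r$ and the normal equation $W_r^*\E[A_r]=\E[B_r]$. In terms of $\Delta_r:=W_r-W_r^*$ and $\xi_r:=\tB_r-W_r\tA_r$, the update \eqref{eq:update} is therefore
\[
\Delta_{r+1}=\Delta_r(\Id-\E[A_r])-\Xi_r^*+\xi_r,
\]
and iterating gives
\begin{equation}\label{eq:unroll}
\Delta_t=\Delta_sP_{s,t}-\sum_r\Xi_r^*P_{r+1,t}+\sum_r\xi_rP_{r+1,t}.
\end{equation}
Each $\xi_r$ is a function of $\cD_0,\dots,\cD_r$ with mean zero given $\cD_0,\dots,\cD_{r-1}$, and the $P_{r+1,t}$ are deterministic. The terms of the last sum are thus orthogonal, and by the Pythagorean theorem
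\begin{equation}\label{eq:pyth}
\|\Delta_t-\Delta_sP_{s,t}\|\le K\sum_r\|\Xi_r^*\|_F+K\Big(\sum_r\|\xi_r\|^2\Big)^{1/2}.
\end{equation}
Because $u_t=\|\Delta_tQ\|$ and $Q$ commutes with $P_{s,t}$, the left side is at least $u_t-\|P_{s,t}Q\|_2\,u_s$. On the right, write $\xi_r=\zeta_r-(W_r-U_r)Q\tA_r$. The factor $(W_r-U_r)Q$ is either $\Delta_rQ$ or its centering, and it is independent of $\tA_r$. Hence $\|\xi_r\|\le\|\zeta_r\|+u_r\|\tA_r\|$, and the triangle inequality in $\ell^2$ gives \eqref{eq:window}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:general}}\label{app:main}

By \eqref{eq:drift}, the sequence $W_r^*$ converges and is bounded. Take $U_r=W_r^*$ under \eqref{eq:var}, and $U_r=\E[W_r]$ under \eqref{eq:var2}. In either case the three sums in \eqref{eq:window} are bounded by tails of convergent series. For large $t$, let $s$ be the largest positive integer below $t$ with $\|P_{s,t}Q\|_2\le1/s$. Every fixed $s$ eventually qualifies, by stability, so $s\to\infty$ with $t$. Then \eqref{eq:window} says that $u_t=o(1+\max_{r<t}u_r)$, and Lemma \ref{lem:max} gives $u_t\to0$. \hfill$\square$

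\subsection{Proof of Theorem \ref{thm:rate}}

We may assume $\kappa>0$. Fix $\theta$ with $\alpha<\theta<\min\{1,\gamma,\beta_2-2\kappa\}$. Take $U_r=\E[W_r]$ and $s=t-\lceil t^\theta\rceil$, so that $s\ge t/2$ for large $t$. Put $z_t:=t^\kappa u_t$. Multiply \eqref{eq:window} by $t^\kappa$, apply Lemma \ref{lem:prod}, and bound each sum by its length times its largest term. For some $c,C>0$ and all large $t$, this gives
\[
z_t\le C\Big(e^{-ct^{\theta-\alpha}}+t^{(\theta-\gamma)/2}\Big)\max_{r<t}z_r+Ct^{\kappa+\theta-\beta_1}+Ct^{\kappa+(\theta-\beta_2)/2}
=o\Big(1+\max_{r<t}z_r\Big).
\]
So $z_t\to0$ by Lemma \ref{lem:max}. Finally, $\|W_t^*-W_\infty^*\|_F=O(t^{1-\beta_1})=o(t^{-\kappa})$. \hfill$\square$

\section{Necessity of stability}\label{app:nec}

We prove Proposition \ref{prop:nec}. Sufficiency is Theorem \ref{thm:general}, so assume the stated convergence. On $V_\parallel^\perp$ the $A_t$ vanish almost surely and $P_{s,t}$ is the identity. We may therefore restrict to $V_\parallel$ and assume $Q=\Id$. Let
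\begin{equation}\label{eq:R}
R_{s,t}:=(\Id-A_s)\cdots(\Id-A_{t-1}),\qquad R_{t,t}:=\Id,
\end{equation}
so that $\E[R_{s,t}]=P_{s,t}$ by independence.

We first show that the $R_{s,t}$ are bounded in probability. Let $D=(D_s)_{s\ge0}$ be an absolutely summable sequence of $p\times n$ matrices, and take $W_0=0$ and $Y_t=-(D_0+\dots+D_t)X_t$. Then $W_t^*=-(D_0+\dots+D_t)$ and $B_t=W_t^*A_t$, so \eqref{eq:drift} and \eqref{eq:var} hold. By \eqref{eq:update} and our assumption,
\[
T_t(D):=\sum_{s\le t}D_sR_{s,t}=W_t-W_t^*\longrightarrow0\quad\text{in probability}.
\]
The Banach-Steinhaus theorem says that a pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is uniformly bounded on the unit ball \cite[Theorems 2.4 and 2.6]{Rudin}. Apply it to the $T_t$, as maps from $\ell^1$ to random matrices with the topology of convergence in probability. A sequence $D$ with a single non-zero matrix entry picks out a row of one $R_{s,t}$. It follows that $R_{s,t}\to0$ in probability for each $s$, and that for some $L\ge\sqrt n$,
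\begin{equation}\label{eq:tight}
\PP\big(\|R_{s,t}\|_F>L/2\big)\le1/2\qquad\text{for all }s\le t.
\end{equation}

We now pass to the means. Choose $s_0$ with $\sum_{r\ge s_0}\|\tA_r\|^2\le(8L)^{-2}$. We claim that
\[
\|P_{s,t}\|_F\le L\quad\text{and}\quad\|R_{s,t}\|\le2L\qquad\text{for all }s_0\le s\le t,
\]
and argue by induction on $t-s$. The case $t=s$ is clear. For $t>s$, the terms of the telescoping sum
\[
P_{s,t}-R_{s,t}=\sum_{r=s}^{t-1}R_{s,r}\tA_rP_{r+1,t}
\]
are orthogonal and involve only shorter products. Thus $\|P_{s,t}-R_{s,t}\|\le2L^2/(8L)=L/4$, and so $\|P_{s,t}-R_{s,t}\|_F\le L/2$ with probability at least $3/4$. By \eqref{eq:tight}, this event meets the event $\|R_{s,t}\|_F\le L/2$. Hence $\|P_{s,t}\|_F\le L$ and $\|R_{s,t}\|\le L+L/4$, proving the claim.

For $s\ge s_0$, the sequence $R_{s,t}$ is bounded in mean square and tends to $0$ in probability, so its mean $P_{s,t}$ tends to $0$. The finitely many factors before $s_0$ affect neither boundedness nor convergence to $0$. The schedule is therefore stable. \hfill$\square$

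\section{Analysis of variants}

For completeness, we treat the two remaining variants in \cite[Appendix B]{HS} and prove Corollary \ref{cor:gauss}. Nothing here is needed for Theorems \ref{thm:main} and \ref{thm:rate}.

\subsection{Time-dependent column spans}\label{app:span}

As in \cite[Remark B.2]{HS}, allow the span of $H_t$ to vary, and let $Q$ be any orthogonal projection for which Definition \ref{def:stable} holds. Under the other hypotheses of Theorem \ref{thm:general}, we claim that $W_tQ\to W_\infty^*Q$ in mean square.

The normal equation involves only one time, so \eqref{eq:pyth} still holds. Also $\|\xi_r\|\le\|\zeta_r\|+\|\Delta_r\|\|\tA_r\|$. Hence there are $\eps_s\to0$ with
\[
\|\Delta_t-\Delta_sP_{s,t}\|\le\eps_s\Big(1+\max_{r<t}\|\Delta_r\|\Big)\qquad\text{for all }s<t .
\]
Fixing one $s$ with $\eps_s\le\frac12$ gives $\|\Delta_t\|\le K\|\Delta_s\|+\frac12+\frac12\max_{r<t}\|\Delta_r\|$, so $M:=\sup_t\|\Delta_t\|$ is finite by induction. Then $\limsup_t\|\Delta_tQ\|\le\eps_s(1+M)$ for every $s$, which proves the claim.

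\subsection{Rates under a hypothesis on random products}

In \cite[Theorem B.4]{HS}, the hypotheses on $\eta_t\lambda_t$ and $\|\tA_t\|$ in Theorem \ref{thm:rate} are replaced by a bound on the products \eqref{eq:R}:
\[
\rho_{s,t}^2:=\E\|R_{s,t}Q\|_2^2\le\exp\Big(C_1-C_2\int_s^tr^{-\alpha}\,dr\Big),\qquad C_1,C_2>0.
\]
The conclusion then holds without \eqref{eq:step}. For this variant we split into mean and fluctuation, as \cite{HS} does. With $\zeta_r=\tB_r-\E[W_r]\tA_r$, centering \eqref{eq:update} gives $\widetilde W_t=\sum_{r<t}\zeta_rR_{r+1,t}$. These terms are orthogonal, since $\zeta_r$ is centered and independent of all later datasets. Add the expectation of \eqref{eq:unroll} with $s=0$, and note that $\|P_{s,t}Q\|_2\le\rho_{s,t}$ by Jensen's inequality. We get
\[
u_t\le\rho_{0,t}\|\Delta_0\|_F+\sum_{r<t}\rho_{r+1,t}\|\Xi_r^*\|_F+\Big(\sum_{r<t}\rho_{r+1,t}^2\|\zeta_r\|^2\Big)^{1/2}.
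\]
Here $\rho_{s,t}\le Ce^{-c(t-s)t^{-\alpha}}$. The first term and the terms with $r<t/2$ thus decay faster than any power of $t$. Summing a geometric series over $r\ge t/2$ gives $u_t=O(t^{\alpha-\beta_1}+t^{(\alpha-\beta_2)/2})$. Together with $\|W_t^*-W_\infty^*\|_F=O(t^{1-\beta_1})$, this yields the rate.

\subsection{Proof of Corollary \ref{cor:gauss}}\label{app:gauss}

We have $H_t=XX^\cT+N\sigma_t^2\Id$. So $Q=\Id$, condition \eqref{eq:step} holds, and $\eta_t\lambda_t=\Omega(t^{-x-y})$. By the singular value decomposition of $X$, the map $a\mapsto YX^\cT(XX^\cT+a\Id)^{-1}$ is Lipschitz on $(0,\infty)$ and tends to $W_{\min}$ as $a\to0$. Hence $W_\infty^*=W_{\min}$ and $\|\Xi_t^*\|_F=O(t^{-1-y})$. Taking expectations in \eqref{eq:unroll} shows that $\E[W_t]$ is bounded. Finally,
\[
X_tX_t^\cT-H_t=\sigma_t(XG_t^\cT+G_tX^\cT)+\sigma_t^2(G_tG_t^\cT-N\Id),\qquad
Y_tX_t^\cT-\E[Y_tX_t^\cT]=\sigma_tYG_t^\cT,
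\]
so $\|\tA_t\|^2$ and $\|\tB_t\|^2$ are $O(t^{-2x-y})$. Theorem \ref{thm:rate} applies with $\alpha=x+y$, $\beta_1=1+y$ and $\beta_2=\gamma=2x+y$. \hfill$\square$

\end{document}
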